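\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\val}{\operatorname{val}}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\Ev}{\operatorname{Ev}}
\newcommand{\Buf}{\mathcal{B}}
\newcommand{\Async}{\mathcal{A}}
\newcommand{\until}[1]{\langle #1\rangle}

\title{Branching bisimilarity of finite processes\\ behind unbounded queues is decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

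\begin{document}
\maketitle

\begin{abstract}
A plant that is designed as a finite automaton is implemented behind buffers, so its supervisor interacts with an infinite-state process. We prove that branching bisimilarity of two such buffered processes is decidable in elementary time. The processes are arbitrary finite transition systems, with nondeterminism, silent steps and mixed choice. The buffers are finitely many unbounded, reliable FIFO queues, the same for both processes. Each queue connects the process with its environment, and the accesses of the process to the queues are hidden. Bags are a special case. As a consequence, one can decide whether two plants give branching bisimilar asynchronous closed loop systems with every supervisor. In contrast, two input queues already make this question undecidable for one given supervisor. They also make desynchronisability undecidable, as well as trace, failure and simulation equivalence of buffered processes. The algorithm guesses an equivalence on configurations with at most one message per input queue, and validates it by a signed count of runs of multitape automata.
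\end{abstract}

\section{Introduction}\label{sec:intro}

Supervisory control theory \cite{RW} describes a plant and its supervisor as automata that execute their common events jointly. An implementation passes these events through buffers, and may then behave in ways that the design does not \cite{Balemi,FH}. Beohar and Cuijpers \cite{BC10} treated this as a refinement problem. They placed bags between plant and supervisor and hid the interaction between the plant and the bags. They called a closed loop system \emph{desynchronisable} if the result is branching bisimilar to the synchronous design. They proposed sufficient conditions for this property, and asked what happens for queues and for other equivalences. Later they gave necessary and sufficient conditions for half-duplex queues \cite{BC14}.

In the construction of \cite{BC10} the supervisor never meets the plant $P$ itself. It meets the \emph{buffered process} $\Buf(P)$, which consists of $P$ and its buffers, with the accesses of $P$ to the buffers hidden. A compositional theory of asynchronous implementations therefore has to say when $\Buf(P)$ and $\Buf(P')$ are equivalent. The question arises whenever a component is optimised or replaced. Comparing $P$ and $P'$ directly is too strict, because buffers conceal the order of independent reads and writes.

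Buffered processes have a long history. They appear as the foam rubber wrapper of delay insensitive circuits \cite{Udding,FJ}, as the queue contexts of conformance testing \cite{TV}, and in algebraic and axiomatic accounts of asynchrony \cite{BKP,Selinger}. For unbounded queues, the algorithmic results are mostly negative. Bhateja, Gastin and Mukund \cite{BGM} proved undecidability results for testing through queues. Asynchronous session subtyping is undecidable \cite{BCZ,LY}, and so are simulation of B\"uchi automata with two buffers \cite{HHKLL} and synchronizability of communicating automata \cite{FL}.

Two positive results are close to ours. Thati and Viswanathan \cite{ThV} decided a may-testing equivalence for unordered buffers. Harju and Karhum\"aki \cite{HK} decided equivalence of deterministic multitape automata, which are in effect deterministic processes with blocking reads from several queues. For nondeterministic multitape automata, language equivalence is undecidable \cite{Griffiths}. We know of no earlier decision procedure for bisimilarity of general nondeterministic processes behind unbounded queues.

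In this paper we prove that branching bisimilarity of $\Buf(P)$ and $\Buf(P')$ is decidable for all finite processes $P,P'$ and every finite family of unbounded input and output queues (Theorem~\ref{thm:main}). The problem contains the equivalence problem for deterministic multitape automata, and our proof uses the theorem of Harju and Karhum\"aki. That theorem compares numbers of runs, whereas bisimilarity ignores how many runs there are. The main step is to find a \emph{signed} count of runs that bisimilarity does preserve, and that suffices, together with finitely many local conditions, to establish bisimilarity.

\subsection{Architecture}\label{sec:arch}

The messages of a process are divided over channels, and every channel is an unbounded, reliable FIFO queue. An input channel leads from the environment to the process, and an output channel leads back. No channel leads from the process to itself. The process may also perform external actions, which are visible at once. This covers the usual choices of buffer:
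\begin{itemize}
\item one input and one output channel give a full-duplex pair of queues;
\item one input channel and several output channels give a process with a mailbox;
\item one channel per partner and direction gives a node of a point-to-point network;
\item one channel per message gives the bags of \cite{BC10}, with unbounded capacity.
\end{itemize}
We hide the interaction between the process and its queues. For a plant this is abstraction scheme M1 of \cite{BC10}, and for a supervisor it is scheme M2.

Three features make the problem difficult. First, equivalent processes may read their channels on different schedules, so that their queue contents drift arbitrarily far apart. Second, a silent step that resolves a real choice may cease to do so when more input arrives. For example, let $a$ and $b$ use different channels and let $e$ be external. Both silent steps of $\tau.{?a}.e.0+\tau.{?b}.e.0$ resolve a choice when the queues are empty, but neither does when $a$ and $b$ are waiting. Third, a process may send without being prompted, and may even be committed to an infinite stream of outputs.

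\subsection{Outline}

Section~\ref{sec:background} recalls the results that we use. Section~\ref{sec:queues} defines buffered processes and establishes their basic laws. Section~\ref{sec:cert} defines certificates and shows that they can be checked. Section~\ref{sec:main} proves that certificates characterise branching bisimilarity. Section~\ref{sec:limits} contains the undecidability results, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:background}

We consider labelled transition systems with a silent action $\tau$. We write $\Rightarrow$ for the reflexive and transitive closure of $\step{\tau}$.

\begin{definition}
A symmetric relation $\Phi$ is a \emph{branching bisimulation} if $X\mathrel\Phi Y$ and $X\step{\alpha}X'$ imply that either $\alpha=\tau$ and $X'\mathrel\Phi Y$, or $Y\Rightarrow Y_1\step{\alpha}Y'$ with $X\mathrel\Phi Y_1$ and $X'\mathrel\Phi Y'$. \emph{Branching bisimilarity}, written $\approx$, is the largest branching bisimulation. A step $X\step\tau X'$ is \emph{inert} if $X\approx X'$.
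\end{definition}

From now on, bisimilar means branching bisimilar. The relation $\approx$ is an equivalence, and it has the \emph{stuttering property}: if $X\Rightarrow X'\Rightarrow X''\approx X$, then $X'\approx X$ \cite{Basten,GW}. It follows that
\begin{equation}\label{eq:mutual}
X\Rightarrow X'\approx Y\ \text{ and }\ Y\Rightarrow Y'\approx X\quad\text{imply}\quad X\approx Y .
\end{equation}

Fix finitely many input channels and output channels, with finite, non-empty and pairwise disjoint alphabets. We use $a,b$ for input letters and $u$ for output letters.

Let $M$ be the monoid of tuples of finite words, one for each input channel. A letter is identified with the tuple that contains only that letter, so letters of different channels commute. We write $\eps$ for the unit, $|z|$ for the total length and $\le$ for the componentwise prefix order. If $z=z_1z_2$, then $z_1^{-1}z$ denotes $z_2$. A \emph{batch} is a non-empty set of input letters from distinct channels. It is identified with the product of its letters.

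Let $N$ be the monoid of tuples of finite \emph{or infinite} words, one for each output channel. Appending anything to an infinite word leaves it unchanged. For $y\in N$, let $\Inf(y)$ be the set of channels on which $y$ is infinite, and call $y$ \emph{finite} if this set is empty. For finite $v$, the power $v^\omega$ is taken componentwise, with $\eps^\omega=\eps$. Infinite words occur only as a tool in the proofs.

A \emph{multitape automaton} is a finite nondeterministic automaton whose edges are labelled by input letters. The \emph{multiplicity} of $z\in M$ is the number of accepting paths whose labels have product $z$ in $M$.

\begin{theorem}[Harju and Karhum\"aki \cite{HK}; see {\cite[Theorem 2]{Worrell}}]\label{thm:HK}
Two multitape automata with $n$ states in total give the same multiplicity to every $z\in M$ if and only if they do so for every $z$ with $|z|<n$.
\end{theorem}

\section{From finite processes to buffered processes}\label{sec:queues}

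A \emph{finite process} is a state of a finite transition system whose labels are receptions $?a$, sends $!u$, external actions and $\tau$. We fix one such system, containing both processes that are to be compared.

\begin{definition}\label{def:buffered}
A \emph{configuration} is a triple $X=(y,p,x)$, where $y\in N$ is the content of the output queues, $p$ is a finite process, and $x\in M$ is the content of the input queues. We put $\out(X)=y$, $\Inf(X)=\Inf(y)$ and
\[y'Xz=(y'y,\,p,\,xz)\qquad(y'\in N,\ z\in M).\]
The \emph{local steps} are
\[\begin{array}{ll}
(y,p,ax)\step\tau(y,p',x)&\text{if }p\step{?a}p',\\
(y,p,x)\step\tau(yu,p',x)&\text{if }p\step{!u}p',\\
(y,p,x)\step\alpha(y,p',x)&\text{if }p\step{\alpha}p'\text{ and $\alpha$ is external or $\tau$}.
\end{array}\]
The remaining steps are the \emph{deposits} $X\step aXa$ and the \emph{deliveries} $uX\step uX$. The \emph{buffered process} $\Buf(P)$ is the configuration $(\eps,P,\eps)$.
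\end{definition}

We use three facts without comment. A local step $X\step\alpha X'$ gives a local step $yXz\step\alpha yX'z$. Every local step of $yX$ arises in this way from a local step of $X$. So does every local step of $Xz$, unless it receives a letter of $z$ from a channel that is empty in $X$.

\begin{definition}
A \emph{supervisor} $S$ is a state of a finite transition system with labels $!a$ and $?u$. The \emph{asynchronous closed loop system} $\Async(P,S)$ has states $(X,s)$ and starts in $(\Buf(P),S)$. Local steps of $X$ leave $s$ unchanged. A deposit $a$ is performed jointly with $!a$, and a delivery $u$ jointly with $?u$. The \emph{synchronous closed loop system} is defined in the same way from $P$ itself, with its transitions $?a$ and $!u$ in the role of deposits and deliveries. The pair $(P,S)$ is \emph{desynchronisable} if the two systems are bisimilar.
\end{definition}

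\begin{lemma}\label{lem:laws}
Let $X,Y$ be configurations, $y\in N$ and $z\in M$.
\begin{enumerate}
\item[(i)] If $X\approx Y$, then $yXz\approx yYz$.
\item[(ii)] Suppose that $X$ and $Y$ hold the same infinite word on each channel of $\Inf(y)$. If $yX\approx yY$, then $X\approx Y$.
\item[(iii)] If $X\approx Y$ and $y\le\out(Y)$ is finite, then $X$ reaches, by inert steps, a configuration $X'$ with $y\le\out(X')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The deposit $X\step aXa$ is matched by $Y\Rightarrow Y'\step aY'a\approx Xa$. Hence $Ya\Rightarrow Y'a\approx Xa$. By symmetry and \eqref{eq:mutual}, $Xa\approx Ya$.

Next, the pairs $(yX,yY)$ with $X\approx Y$ form a branching bisimulation. Indeed, the delivery of a letter of $y$ is matched by the same delivery. Any other step comes from a step of $X$, and the answer of $Y$ can be multiplied by $y$.

(ii) If $uX\approx uY$, then $uX\step uX$ is matched by $uY\Rightarrow uY'\step uY'\approx X$, where $Y\Rightarrow Y'$. By symmetry and \eqref{eq:mutual}, $X\approx Y$. This settles the case of finite $y$. In general, let $w$ be the common content of $X$ and $Y$ on $\Inf(y)$, and empty elsewhere. Let $y_0$ be $y$ with its infinite components erased. Then $y_0X=wyX\approx wyY=y_0Y$, and $y_0$ is finite.

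(iii) We use induction on the length of $y=y_1u$. We may assume that $X=y_1X_1$, and we have $Y=y_1uY_1$. By (ii), $X_1\approx uY_1$. Matching the delivery of $u$ gives an inert path $X_1\Rightarrow uX_2$. Multiply this path by $y_1$.
\end{proof}

Next we show that bisimilarity can be established by tests that inspect only a bounded part of the output queues. The tests use the until operator of De Nicola and Vaandrager \cite{DV}.

\begin{definition}
Let $K_0,K_1$ be sets of configurations, and let $\alpha$ be an external action, an output letter or $\tau$. If $\alpha=\tau$, we require $K_0\cap K_1=\emptyset$. Then $K_0\until\alpha K_1$ is the set of configurations $X_0$ that have a path
\[X_0\step\tau\cdots\step\tau X_n\step\alpha X'\qquad\text{with }n\ge0,\quad X_0,\dots,X_n\in K_0,\quad X'\in K_1.\]
The \emph{observations} form the least family of sets that contains the set of all configurations and is closed under Boolean operations, the operators $\until\alpha$, and the operators $K\mapsto\{X\mid yXz\in K\}$ for finite $y\in N$ and $z\in M$.
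\end{definition}

Call two configurations \emph{$k$-close} if they become equal when every output queue is cut down to its first $k$ letters. A set is \emph{$k$-determined} if it does not separate $k$-close configurations. Multiplication on either side preserves $k$-closeness. Two $k$-close configurations can match each other's local steps and stay $k$-close, and a delivery lowers $k$ by at most one. So every observation is $k$-determined for some $k$. In particular, $\{X\mid yXz\in K\}$ is an observation for infinite $y$ too, since $y$ may be replaced by a long finite prefix.

\begin{lemma}\label{lem:obs}
Two configurations are bisimilar if and only if they belong to the same observations. Moreover, if $v$ is finite and $X\approx vX$, then $X\approx v^\omega X$.
\end{lemma}

\begin{proof}
Observations are closed under $\approx$. This follows by induction on their construction, from Lemma~\ref{lem:laws}(i) and the stuttering property.

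For the converse, write $X\equiv Y$ if $X$ and $Y$ belong to the same observations. We show that $\equiv$ is a branching bisimulation. Deposits are matched directly, because $X\equiv Y$ implies $Xa\equiv Ya$. Let $X\equiv Y$, and let $X\step\alpha X'$ be any other step, with $X'\not\equiv X$ if $\alpha=\tau$.

There are countably many observations. So there are decreasing sequences $(K_j)$ and $(K'_j)$ of observations whose intersections are the $\equiv$-classes of $X$ and $X'$, with $K_j\cap K_j'=\emptyset$ if $\alpha=\tau$. As $Y\in K_j\until\alpha K'_j$, there are paths $Y\Rightarrow Y_j\step\alpha Y'_j$ with $Y_j\in K_j$ and $Y'_j\in K'_j$.

Only finitely many processes and input contents occur in the $Y_j$ and $Y'_j$. After passing to a subsequence, we therefore have configurations $Y_\infty,Y'_\infty$ such that, for every $k$ and all large $j$, $Y_j$ is $k$-close to $Y_\infty$ and $Y'_j$ is $k$-close to $Y'_\infty$. Then $Y_\infty$ lies in every $K_j$, and $Y'_\infty$ in every $K'_j$. Hence $Y_\infty\equiv X\equiv Y$ and $Y'_\infty\equiv X'$.

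Let $w$ and $w'$ be the output contents of $Y_\infty$ and $Y'_\infty$ with their finite components erased. For large $j$ we have $wY_j=Y_\infty$ and $w'Y'_j=Y'_\infty$. Moreover $w=\alpha w'$ if $\alpha$ is a letter of a channel in $\Inf(w)$, and $w=w'$ otherwise. Thus every path $Y_\infty\Rightarrow E$ satisfies $wE=E$, and every path $Y_\infty\Rightarrow\,\step\alpha E'$ satisfies $w'E'=E'$.

Let $K$ be an observation, and let $D$ be the set of all $E$ such that $K$ separates $E$ from $wE$. Then $D$ is an observation. So is $D\cup(\overline D\until\tau D)$, the set of configurations that can silently reach $D$. This set does not contain $Y_\infty$, so it does not contain $Y$, and therefore $Y_j\notin D$. As $K$ was arbitrary, $Y_j\equiv wY_j$. The same argument gives $Y'_j\equiv w'Y'_j$; for $\alpha\ne\tau$ it uses the observation $\{E\mid E\Rightarrow\,\step\alpha E'\in D\}$, with $D$ defined from $w'$. So $Y_j\equiv X$ and $Y'_j\equiv X'$ for large $j$, as required.

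Finally, $X\approx vX$ implies $X\approx v^kX$ for all $k$, and $v^kX$ is $k$-close to $v^\omega X$. So no observation separates $X$ from $v^\omega X$.
\end{proof}

\section{Certificates}\label{sec:cert}

A certificate describes bisimilarity on configurations with few pending inputs. We first define the data of which it consists, and then the two conditions that the data must satisfy.

A configuration is \emph{short} if each input queue holds at most one letter. Choose a letter $u_c$ of each output channel $c$. For a set $J$ of output channels, let $\infty_J\in N$ be $u_c^\omega$ on each $c\in J$ and empty elsewhere. A short configuration is \emph{basic} if its output content is some $\infty_J$. There are finitely many basic configurations. For a short $X=(y,p,x)$, let $X^\circ=(\infty_{\Inf(y)},p,x)$. Then $X=yX^\circ$, and the local steps of $X$ correspond bijectively to those of $X^\circ$.

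\begin{definition}
A \emph{proposal} consists of a set of $\tau$-steps leaving basic configurations, called \emph{marked} steps, and an equivalence $\sim$ on basic configurations that only relates configurations with equal output content. A step of a short configuration $X$ is \emph{marked} if the corresponding step of $X^\circ$ is marked. A short $X$ is \emph{settled} if every configuration reachable from $X$ by marked steps can return to $X$ by marked steps.
\end{definition}

The marked steps are meant to be the inert ones. Since local steps only shorten input queues and only lengthen output queues, marked steps from a settled configuration change no queue.

Given a proposal, we assign to every short $X$ a settled \emph{normal form} $\nf(X)$, by induction on the number of finite output queues. We put $\nf(X)=\out(X)\nf(X^\circ)$, so it suffices to treat a basic $Z$. If $Z$ is settled, let $\nf(Z)=Z$. Otherwise consider the finite graph on basic configurations that has an edge from $Z_1$ to $E^\circ$ for each marked step $Z_1\step\tau E$. Follow marked steps from $Z$ to some $X$ such that $X^\circ$ lies in a bottom strongly connected component of this graph.
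\begin{itemize}
\item If $X$ is settled, let $\nf(Z)=X$.
\item If not, some edge of the component adds a letter to a finite queue. So $X^\circ$ reaches $vX^\circ$ by marked steps, for a finite $v\neq\eps$ that is empty on $\Inf(X)$. With $y=\out(X)$, we \emph{jump} from $yX^\circ$ to $yv^\omega X^\circ$, and let $\nf(Z)=\nf(yv^\omega X^\circ)$.
\end{itemize}
All choices are made by a fixed rule that takes shortest paths. For basic $Z$, the output queues of $\nf(Z)$ are then finite or ultimately periodic. Their descriptions are computable, and polynomial in the number of basic configurations.

\begin{definition}
The \emph{value} of a short configuration $X$ with normal form $Z$ is
\[\val(X)=\bigl(\out(Z),\,[Z^\circ]_\sim\bigr).\]
For a value $V=(o,C)$ we put $\out(V)=o$, and $yV=(yo,C)$ whenever $\Inf(y)\subseteq\Inf(o)$. An \emph{exit} of a settled $Z$ is a pair $(\beta,\val(E))$ such that $Z$ reaches some $Z'$ by marked steps and $Z'\step\beta E$ is an unmarked local step.
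\end{definition}

Note that $\val(\nf(X))=\val(X)$. The definitions also give the following \emph{shift principle}. If $\Inf(y)\subseteq\Inf(X)$, then $(yX)^\circ=X^\circ$. So the marked steps, normal form, value and exits of $yX$ are those of $X$ multiplied by $y$. Multiplication by $y$ is injective on values whose output content extends $\out(X)$.

\begin{definition}\label{def:consistent}
A proposal is \emph{locally consistent} if the following hold for all short $X,Y$.
\begin{enumerate}
\item[C1.] A step $X\step\tau Y$ is marked if and only if $\val(X)=\val(Y)$.
\item[C2.] If $X\step\beta E$ is an unmarked local step, $Y$ is settled and $\val(X)=\val(Y)$, then $(\beta,\val(E))$ is an exit of $Y$.
\end{enumerate}
By C1 and C2, all settled configurations of a value $V$ have the same exits. We denote this set by $\Ex(V)$.
\begin{enumerate}
\item[C3.] There is no cycle $V_0,\dots,V_n=V_0$ with $n\ge1$ and $(\tau,V_{i+1})\in\Ex(V_i)$ for all $i<n$.
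\item[C4.] If $\val(X)=\val(Y)$, then $\val(yXz)=\val(yYz)$ for all $y\in N$ and $z\in M$ such that $Xz$ and $Yz$ are short.
\end{enumerate}
\end{definition}

Assume local consistency. For a value $V$ and a batch $T$, put $V\cdot T=\val(XT)$ if there is an $X$ of value $V$ with $XT$ short. Otherwise $V\cdot T$ is undefined. By C4 the choice of $X$ is irrelevant. We may always replace $X$ by $\nf(X)$, so $\out(V)\le\out(V\cdot T)$. Likewise $\out(V)\le\out(U)$ for $(\beta,U)\in\Ex(V)$. If $V\cdot T$ is defined, it can be computed one letter at a time, in any order. The shift principle extends to this operation.

Local consistency permits circular justifications: a process may put off reading an input for ever, while the proposal claims that it could read it later. The second condition excludes this.

\begin{definition}\label{def:balanced}
Fix a locally consistent proposal. For $q\in N$, the set of \emph{$q$-events} of a value $V$ is
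\[\Ev_q(V)=\begin{cases}\Ex(V)&\text{if }\out(V)=q,\\ \{(\tau,V)\}&\text{otherwise.}\end{cases}\]
A \emph{target} is a triple $t=(q,V,e)$ with $e\in\Ev_q(V)$. A \emph{$t$-run} from a settled $Z_0$ is a sequence
\[Z_0,\ T_1,\ Z_1,\ \dots,\ T_n,\ Z_n\qquad(n\ge0)\]
such that $\val(Z_n)=V$ and, for $1\le i\le n$,
\[\out(Z_{i-1})=q,\qquad T_i\text{ is a batch with }Z_{i-1}T_i\text{ short},\qquad Z_i=\nf(Z_{i-1}T_i).\]
Its \emph{label} is $T_1\cdots T_n\in M$, and its \emph{sign} is $\prod_i(-1)^{|T_i|+1}$. The run is \emph{anticipated} if some $Z_i$ with $i<n$ has an exit $(\beta,U)$ such that $U'=(\cdots(U\cdot T_{i+1})\cdots)\cdot T_n$ is defined and
\[(\beta,U')\in\{e,(\tau,V)\}.\]
Let $G_t(Z_0,z)$ be the sum of the signs of the $t$-runs from $Z_0$ that have label $z$ and are not anticipated.

The proposal is \emph{balanced} if $G_t(Z,z)=G_t(Z',z)$ for all targets $t$, all $z\in M$ and all settled $Z,Z'$ of equal value. A locally consistent, balanced proposal is a \emph{certificate}.
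\end{definition}

Informally, a run reads input without resolving any choice, until an exit or a new output appears. It is anticipated if an earlier exit already accounts for its outcome. Discarding such runs resembles the removal of redundant transitions by Montanari and Pistore \cite{MP}. The signs compensate for the different orders in which a process may attend to its channels.

\begin{lemma}\label{lem:check}
It is decidable in elementary time whether a proposal is a certificate.
\end{lemma}

\begin{proof}
By the shift principle, C1 and C2 need only be checked for basic $X$. For each such $X$ there are finitely many relevant $Y$. The output content is constant along a cycle as in C3, so C3 need only be checked for values of settled basic configurations.

For C4, note that $yXz=y(\infty_{\Inf(y)}X)z$. By the shift principle it suffices to treat the operations $f(X)=Xa$ and $f(X)=\infty_{\{c\}}X$. We check them on the pairs $(Z,\nf(Z))$ with $Z$ basic, and on the pairs $Z\sim Z'$ of settled basic configurations. Shifting the first kind of instance gives $\val(f(X))=\val(f(\nf(X)))$ whenever $f(X)$ is short. Shifting the second gives $\val(f(\nf(X)))=\val(f(\nf(Y)))$ when $\val(X)=\val(Y)$ and $f(X),f(Y)$ are short. All these checks compare finite or ultimately periodic words.

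For balance, the condition is trivial unless $\out(Z)=q$. By the shift principle we may assume that $Z,Z'$ are basic and $q=\infty_J$. All configurations of a run are then basic, except perhaps the last, which is the normal form of a basic configuration. So only finitely many targets $t=(q,V,e)$ have runs. Fix one, with $e=(\gamma,U_e)$.

Consider the automaton with states $(Z_i,\mathcal E,\sigma)$ that starts in $(Z,\emptyset,+1)$. If $\out(Z_i)=q$ and $Z_iT$ is short, it has a $T$-labelled edge to
\[\Bigl(\nf(Z_iT),\ \ \{(\beta,U\cdot T)\mid(\beta,U)\in\mathcal E\cup\Ex(\val(Z_i)),\ U\cdot T\text{ defined}\},\ \ (-1)^{|T|+1}\sigma\Bigr).\]
A state is accepting if $\val(Z_i)=V$ and $\mathcal E$ contains neither $e$ nor $(\tau,V)$. Accepting paths correspond bijectively to the $t$-runs that are not anticipated.

To make the automaton finite, record a value $(d,C)$ occurring in $\mathcal E$ only through $C$ and the two sets $\{d'\in N\mid dd'=o\}$, for $o=\out(V)$ and $o=\out(U_e)$. Such a set is a product over the channels. Each factor is empty, is the set of all words, or consists of one suffix of a component of $o$. These components are finite or ultimately periodic, so there are finitely many records. The record determines whether the value is $V$ or $U_e$. It also determines the record of $(d,C)\cdot T$, since this value is $d\,\val(Z_1T)$ for any settled $Z_1\in C$ with $Z_1T$ short, and is undefined if there is no such $Z_1$.

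Replace each edge by a path that reads its batch in a fixed order. Restricting acceptance to $\sigma=+1$ and to $\sigma=-1$ gives two multitape automata. Their multiplicities $G_Z^+$ and $G_Z^-$ satisfy $G_t(Z,\cdot)=G^+_Z-G^-_Z$. The required identity is $G^+_Z+G^-_{Z'}=G^+_{Z'}+G^-_Z$, and Theorem~\ref{thm:HK} decides it.

There are exponentially many basic configurations and records, so the automata have at most doubly exponential size. The whole test is elementary.
\end{proof}

\section{Deciding branching bisimilarity}\label{sec:main}

We now prove two statements, from which the main theorem follows.
\begin{itemize}
\item The proposal that describes bisimilarity itself is a certificate.
\item For every certificate, configurations of equal value are bisimilar.
\end{itemize}
Both proofs use the identity
\begin{equation}\label{eq:signs}
\sum_{\emptyset\neq T\subseteq I}(-1)^{|T|+1}=1\qquad(I\text{ finite and non-empty}).
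\end{equation}
For a short $Z$ and $z\in M$, let $I(Z,z)$ be the set of letters $a\le z$ whose channel is empty in $Z$. The first batch of a run from $Z$ with label $z$ is a subset of $I(Z,z)$.

The \emph{canonical proposal} marks exactly the inert steps. It relates two basic configurations if they are bisimilar and have equal output content.

\begin{lemma}[Completeness]\label{lem:complete}
The canonical proposal is a certificate. For this proposal, short configurations have equal values if and only if they are bisimilar.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:laws}(i) and (ii), a step of any short configuration is marked if and only if it is inert. Jumps preserve bisimilarity by Lemma~\ref{lem:obs}. So $X\approx\nf(X)$, and configurations of equal value are bisimilar.

Inert steps from a settled configuration change no queue. So Lemma~\ref{lem:laws}(iii) gives
\begin{equation}\label{eq:max}
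\out(X)\le\out(Z)\qquad\text{whenever $Z$ is settled and }X\approx Z.
\end{equation}
Hence bisimilar settled configurations have equal output content. By Lemma~\ref{lem:laws}(ii) their basic parts are bisimilar. This proves the second assertion, and allows us to identify a value with a bisimilarity class $[X]$. Then C1 is immediate, C2 follows from the transfer and stuttering properties, C3 from \eqref{eq:mutual}, and C4 from Lemma~\ref{lem:laws}(i).

It remains to prove balance. Fix a target $t=(q,V,e)$. We shall express $G_t$ in terms of bisimilarity classes alone.

\smallskip\noindent\emph{An invariant.}
Call an arbitrary configuration $X$ \emph{quiet} if $\out(Y)\le q$ for all $Y\approx X$. The \emph{events} of a quiet $X$ are the pairs $(\beta,[E])$ such that $X$ has an inert path followed by a non-inert local $\beta$-step to $E$. (A step with a visible label counts as non-inert.) If $X$ is not quiet, its only event is $(\tau,[X])$. Bisimilar configurations have the same events. By \eqref{eq:max}, a settled $Z$ with $\out(Z)\ge q$ is quiet exactly when $\out(Z)=q$, and its set of events is $\Ev_q(\val(Z))$.

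For $Xz\in V$, let $D(X,z)$ be the set of all $z_1<z$ such that
\begin{equation}\label{eq:D}
Xz_1\text{ has an event }(\beta,[E])\text{ with }\bigl(\beta,[E\,(z_1^{-1}z)]\bigr)\in\{e,(\tau,V)\}.
\end{equation}
For a finite poset $D$, let $\chi(D)=\sum_c(-1)^{|c|}$, where $c$ ranges over all chains of $D$, including the empty one. This is the alternating chain count familiar from M\"obius functions \cite{Rota}. Put
\[F(X,z)=\begin{cases}\chi(D(X,z))&\text{if }Xz\in V,\\0&\text{otherwise.}\end{cases}\]
By Lemma~\ref{lem:laws}(i), $F(X,z)$ depends on $X$ only through $[X]$. So it suffices to prove
\[G_t(Z,z)=F(Z,z)\qquad\text{for all settled $Z$ with }\out(Z)\ge q.\]
We use induction on $|z|$. A run from $Z$ with label $z$ ends in the class $[Zz]$. So both sides are $0$ if $Zz\notin V$. Assume $Zz\in V$. If $z=\eps$, both sides are $1$. Let $z\ne\eps$, and write $D=D(Z,z)$.

\smallskip\noindent\emph{Case 1: $\eps\in D$.}
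Adding or removing $\eps$ pairs off the chains of $D$, so $\chi(D)=0$. If $\out(Z)\ne q$, there is no $t$-run with label $z$. Otherwise $Z$ has an exit $(\beta,[E])$ with $(\beta,[Ez])\in\{e,(\tau,V)\}$, where $E$ is reachable from $Z$ by local steps.

Take any $t$-run from $Z$ with label $z$. For each $i<n$, the configuration $ET_1\cdots T_i$ is reachable by local steps from $ZT_1\cdots T_i\approx Z_i$. So it is bisimilar to some $E_i$ that is reachable by local steps from $Z_i$. As $Z_iT_{i+1}$ is short, so is $E_iT_{i+1}$. Hence $(\cdots([E]\cdot T_1)\cdots)\cdot T_n$ is defined and equals $[Ez]$. Thus every run is anticipated, and $G_t(Z,z)=0$.

\smallskip\noindent\emph{Case 2: $\eps\notin D$.}
Then $Z$ is quiet, since otherwise its event $(\tau,[Z])$ would put $\eps$ in $D$. Moreover, no exit of $Z$ causes a run with label $z$ to be anticipated at $i=0$. With $I=I(Z,z)$, the induction hypothesis gives
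\begin{equation}\label{eq:rec}
G_t(Z,z)=\sum_{\emptyset\ne T\subseteq I}(-1)^{|T|+1}G_t(\nf(ZT),T^{-1}z)=\sum_{\emptyset\ne T\subseteq I}(-1)^{|T|+1}\chi(D_T).
\end{equation}
Here $D_T=\{z_1\in D\mid T\le z_1\}$, a poset isomorphic to $D(ZT,T^{-1}z)$.

We claim that every $z_1\in D\cup\{z\}$ has a letter of $I$ as a prefix. Every such $z_1$ satisfies \eqref{eq:D} with $X=Z$; for $z_1=z$ the event is $e$. Suppose that $z_1$ has no letter on the channels that are empty in $Z$. Every $Z'$ reachable from $Z$ by marked steps has the same queues as $Z$. So the local steps of $Z'z_1$ are exactly those of $Z'$, with $z_1$ appended.

If $Zz_1$ is quiet, take the path that witnesses the event in \eqref{eq:D}. If it is not quiet, take an inert path from $Zz_1$ that changes the output content; one exists by Lemma~\ref{lem:laws}(iii). In both cases the path cannot come entirely from marked steps of $Z$. Let $Z'z_1\step\gamma E'z_1$ be its first step for which $Z'\step\gamma E'$ is unmarked. Then $(\gamma,[E'])$ is an exit of $Z$.
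\begin{itemize}
\item If the step $Z'z_1\step\gamma E'z_1$ is inert, then $E'z_1\approx Zz_1$. So $(\gamma,[E'z])=(\tau,V)$.
\item Otherwise it is the last step of the path witnessing the event. So $(\gamma,[E'z])\in\{e,(\tau,V)\}$ by \eqref{eq:D}.
\end{itemize}
Either way $\eps\in D$, a contradiction. This proves the claim.

By the claim, for every chain $c$ of $D$, the set $I_c$ of letters in $I$ that lie below all elements of $c$ is non-empty. The chain $c$ lies in $D_T$ exactly when $T\subseteq I_c$. By \eqref{eq:signs} it contributes $(-1)^{|c|}$ to the right-hand side of \eqref{eq:rec}. Therefore $G_t(Z,z)=\chi(D)=F(Z,z)$.
\end{proof}

\begin{lemma}[Soundness]\label{lem:sound}
For every certificate, short configurations of equal value are bisimilar.
\end{lemma}

\begin{proof}
Call a set $K$ \emph{invariant} if $Xz\in K\iff Yz\in K$ for all $z\in M$ and all short $X,Y$ of equal value. For such a set, write $(V,z)\in K$ if $Xz\in K$ for the short configurations $X$ of value $V$. When $V\cdot a$ is defined,
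\begin{equation}\label{eq:push}
(V,az)\in K\iff(V\cdot a,z)\in K.
\end{equation}
By Lemma~\ref{lem:obs}, it suffices to show that all observations are invariant. Boolean operations preserve invariance, and by C4 so do the operators $K\mapsto\{X\mid yXz\in K\}$. So let $R=K_0\until\alpha K_1$, where $K_0,K_1$ are invariant observations. Choose $k\ge1$ such that $K_0$, $K_1$ and $R$ are $(k-1)$-determined.

We define \emph{good} pairs $(V,z)$ inductively. Call $(\beta,U)$ \emph{useful for $z$} if $\beta=\tau$ and $(U,z)$ is good, or if $\beta=\alpha$ and $(U,z)\in K_1$. A pair $(V,z)$ is good if $(V,z)\in K_0$ and one of the following holds.
\begin{enumerate}
\item[G1.] $z=az'$, the value $V\cdot a$ is defined, and $(V\cdot a,z')$ is good.
\item[G2.] Some element of $\Ex(V)$ is useful for $z$.
\item[G3.] $\alpha$ is an output letter, $V=\alpha U$ and $(U,z)\in K_1$.
\end{enumerate}
By \eqref{eq:push} and G1,
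\begin{equation}\label{eq:useful}
\text{if $(\beta,U\cdot a)$ is useful for $z'$, then $(\beta,U)$ is useful for $az'$.}
\end{equation}
We prove that, for short $X$, we have $Xz\in R$ if and only if $(\val(X),z)$ is good. This makes $R$ invariant.

\medskip\noindent\textbf{Part 1: if $Xz\in R$, then $(\val(X),z)$ is good.}
We use induction on the length of a witnessing path, and then on $|z|$. Consider the first step of the path. If it is a delivery, G3 applies. If it receives a letter $a$ of $z$ from a channel that is empty in $X$, write $Xz=(Xa)(a^{-1}z)$ and use the induction hypothesis and G1. Otherwise it comes from a local step $X\step\beta E$.

If that step is marked, then $\val(E)=\val(X)$, so $Ez\in K_0$. It is not the last step of the path, because $K_0\cap K_1=\emptyset$ when $\alpha=\tau$. So the induction hypothesis applies to $Ez$. If the step is unmarked, then $(\beta,\val(E))\in\Ex(\val(X))$ by C2. This exit is useful for $z$, either because the step is the last one or by the induction hypothesis. So G2 applies.

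\medskip\noindent\textbf{Part 2: if $(V,z)$ is good and $\val(Y)=V$, then $Yz\in R$.}
We first note that, for every short $X$ and every $z'$,
\begin{equation}\label{eq:nf}
Xz'\in K_0\ \text{ and }\ \nf(X)z'\in R\quad\text{imply}\quad Xz'\in R.
\end{equation}
Indeed, all configurations on the way from $X$ to $\nf(X)$ have the same value, by C1 and the definition of $\nf$. So they lie in $K_0$ once $z'$ is appended, and membership of $R$ passes backwards over marked steps. It also passes backwards over a jump from $yZ$ to $yv^\omega Z$, because $yZ$ reaches $yv^kZ$ by marked steps, and $yv^kZ$ is $k$-close to $yv^\omega Z$.

By \eqref{eq:nf} we may assume that $Y$ is settled. Let $q=\out(V)=\out(Y)$. We use lexicographic induction on the following four numbers:
\begin{enumerate}
\item the length $|z|$;
\item the number of finite components of $q$;
\item the sum of $\max(0,k-|q_c|)$ over the finite components $q_c$;
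\item the length of a longest sequence of $\tau$-exits from $V$ through values with output content $q$.
\end{enumerate}
The last number is finite by C3, as finitely many values have output content $q$.

\smallskip\noindent\emph{Case A: some finite component $q_c$ has at least $k$ letters.}
Let $w$ be $q_cu_c^\omega$ on channel $c$ and empty elsewhere. For a value $U$ with $\out(U)\ge q$, put $U^w=\val(wX)$, where $X$ has value $U$. This is well defined by C4. If $X$ is settled, then $X$ and $wX$ are $k$-close. Hence $(U,z')\in K_i\iff(U^w,z')\in K_i$ for $i=0,1$.

We show that $(U^w,z')$ is good whenever $(U,z')$ is good and $\out(U)\ge q$, by induction on the derivation.
\begin{itemize}
\item For G1, use $(U\cdot a)^w=U^w\cdot a$.
\item For G2, let the useful exit come from a step $X\step\beta E$ with $\val(X)=U$, and put $U_1=\val(E)$. If $wX\step\beta wE$ is unmarked, then $(\beta,U_1^w)\in\Ex(U^w)$, and this exit is useful for $z'$. If it is marked, then $\beta=\tau$ and $U_1^w=U^w$, so $(U_1,z')\in K_0$. As $K_0\cap K_1=\emptyset$ when $\alpha=\tau$, usefulness must mean that $(U_1,z')$ is good. Then $(U^w,z')=(U_1^w,z')$ is good.
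\item For G3, take a settled $X=\alpha E$ of value $U$. Then $wX=\alpha E'$, where $E'$ is $(k-1)$-close to $E$. So $E'z'\in K_1$, and G3 applies to $U^w$.
\end{itemize}
Thus $(V^w,z)$ is good. The value $V^w$ has fewer finite components than $V$, so $wYz\in R$ by the main induction hypothesis. Since $Yz$ is $k$-close to $wYz$, also $Yz\in R$.

\smallskip\noindent\emph{Case B: every finite component of $q$ has fewer than $k$ letters.}
In this case every $\tau$-exit of $V$ leads to a value with a smaller induction measure.

Call $(z_1,V_1)$ a \emph{station} if $z_1=a_1\cdots a_m\le z$ and $V_1=(\cdots(V\cdot a_1)\cdots)\cdot a_m$ for some letters $a_1,\dots,a_m$. By \eqref{eq:push}, $(V_1,z_1^{-1}z)\in K_0$ for every station. A \emph{useful event} of the station is an element of $\Ev_q(V_1)$ that is useful for $z_1^{-1}z$.

Unfolding G1 in a derivation for $(V,z)$ gives a station $(z_1,V_1)$ such that $(V_1,z_1^{-1}z)$ is good by G2 or G3. If $\out(V_1)\neq q$, then $(\tau,V_1)$ is a useful event. If $\out(V_1)=q$ and G2 applies, there is again a useful event. If $\out(V_1)=q$ and G3 applies, then $\alpha\le q$, so $Y=\alpha Y'$. The shift principle and \eqref{eq:push} then give $Y'z\in K_1$, and $Yz\in R$ follows.

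So we may assume that some station $(z_0,V_0)$ has a useful event $e$. Choose one with $|z_0|$ minimal.

Suppose first that $z_0=\eps$. Then $e=(\beta,U)$ is an exit of $Y$. So $Y$ has a marked path followed by a $\beta$-step to some $E$ of value $U$. Either $\beta=\alpha$ and $Ez\in K_1$, or $\beta=\tau$ and $Ez\in R$ by the induction hypothesis. In both cases $Yz\in R$.

Now let $z_0\ne\eps$. The pair $(V_0,z_0^{-1}z)$ is good. This follows from G2 if $\out(V_0)=q$. Otherwise it follows from the usefulness of $e=(\tau,V_0)$, since $K_0\cap K_1=\emptyset$ when $\alpha=\tau$. So both $e$ and $(\tau,V_0)$ are useful for $z_0^{-1}z$.

Consider the target $t=(q,V_0,e)$. For a station $(z_1,V_1)$ with $z_1\le z_0$, put
\[g(z_1,V_1)=G_t(Z,\,z_1^{-1}z_0),\qquad\text{where $Z$ is settled and has value }V_1.\]
By balance, this does not depend on $Z$. No $t$-run from such a $Z$ with label $z_1^{-1}z_0$ is anticipated. For by \eqref{eq:useful}, an exit that anticipates it would be a useful event of a station strictly before $z_0$.

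We claim that
\begin{equation}\label{eq:g}
g(z_1,V_1)=g(z_1a,\,V_1\cdot a)\qquad\text{whenever $z_1a\le z_0$ and $V_1\cdot a$ is defined.}
\end{equation}
The proof is by induction on $|z_1^{-1}z_0|$.

If $\out(V_1)\ne q$, the left-hand side is $0$. If the right-hand side were not $0$, some $t$-run with label $(z_1a)^{-1}z_0$ would lead from the value $V_1\cdot a$ to $V_0$. By \eqref{eq:useful}, $(\tau,V_1)$ would then be a useful event at $z_1<z_0$, which is impossible.

If $\out(V_1)=q$, choose a settled $Z$ of value $V_1$ with $Za$ short. Let $I=I(Z,z_1^{-1}z_0)$, so that $a\in I$. As no run is anticipated,
\[g(z_1,V_1)=\sum_{\emptyset\ne T\subseteq I}(-1)^{|T|+1}\,g(z_1T,\val(ZT)).\]
Adding the letters of $I\setminus T$ one at a time, the induction hypothesis gives $g(z_1T,\val(ZT))=g(z_1I,\val(ZI))$ for every non-empty $T\subseteq I$. By \eqref{eq:signs}, $g(z_1,V_1)$ equals this common number. Taking $T=\{a\}$ proves \eqref{eq:g}.

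Apply \eqref{eq:g} along the letters that define the station $(z_0,V_0)$. We obtain
\[G_t(Y,z_0)=g(\eps,V)=g(z_0,V_0)=1.\]
So there is a $t$-run $Y=Z_0,T_1,\dots,T_n,Z_n$ with label $z_0$. Its last configuration has value $V_0$, and $|z_0^{-1}z|<|z|$. The main induction hypothesis gives $Z_n(z_0^{-1}z)\in R$. Since $Z_i=\nf(Z_{i-1}T_i)$ and all stations lie in $K_0$, applying \eqref{eq:nf} for $i=n,\dots,1$ gives $Yz\in R$.
\end{proof}

\begin{theorem}\label{thm:main}
Given finitely many unbounded FIFO input and output channels, and two finite processes $P,P'$ over these channels, it is decidable in elementary time whether $\Buf(P)\approx\Buf(P')$.
\end{theorem}

\begin{proof}
Both configurations are basic. By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, they are bisimilar if and only if some certificate gives them the same value. There are at most doubly exponentially many proposals, and Lemma~\ref{lem:check} tests each of them.
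\end{proof}

For closed loop systems, the theorem has the following consequence.

\begin{corollary}\label{cor:all}
Given the channels and two finite plants $P,P'$, it is decidable whether $\Async(P,S)\approx\Async(P',S)$ for every supervisor $S$.
\end{corollary}

\begin{proof}
The condition is equivalent to $\Buf(P)\approx\Buf(P')$. In one direction, the pairs $((X,s),(Y,s))$ with $X\approx Y$ form a branching bisimulation. In the other, take the supervisor with one state and a loop for each action. Its closed loop systems are isomorphic to $\Buf(P)$ and $\Buf(P')$.
\end{proof}

\section{Limits of decidability}\label{sec:limits}

The results above depend both on quantifying over all supervisors and on the choice of equivalence. We show this by two reductions of a standard kind; compare \cite{BGM,FL,HHKLL}.

\begin{proposition}\label{prop:fixed}
With two input channels and one output channel, the following problems are undecidable, even for deterministic plants and supervisors without silent or external actions:
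\begin{enumerate}
\item[(i)] given $P$, $P'$ and $S$, whether $\Async(P,S)\approx\Async(P',S)$;
\item[(ii)] given $P$ and $S$, whether $(P,S)$ is desynchronisable.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(f_i,g_i)_{1\le i\le n}$ be an instance of Post's correspondence problem with non-empty words. Input channel $j\in\{1,2\}$ has letters $\#_j$, $\$_j$ and a copy $i_j$ of each index $i$. The only output letter is $u$. The supervisor $S$ sends $\#_1\#_2$, then a non-empty sequence of pairs $i_1i_2$ of its choice, and then $\$_1\$_2$. Finally it can receive $u$.

The plant $P'$ receives exactly these sequences, in the same order, and never sends. The plant $P$ has one more branch at its initial state. This branch receives $\#_2$, then $\#_1$, and runs the following checker. The checker expands the indices from channel~1 by $f$ and those from channel~2 by $g$. It stops if neither resulting string is a prefix of the other. It reads channel~2 when the $f$-string is strictly longer, and channel~1 otherwise. So the difference of the strings is bounded and fits in finite control. When the strings are equal it can also receive $\$_1$, and then it receives $\$_2$ and sends $u$.

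Let $S^-$ be $S$ without its last transition, with each $!a$ relabelled $a$. The synchronous closed loop system of $P$ and $S$ never enters the new branch, so it is isomorphic to $S^-$. Relating $(X,s)$ to $s$ shows that $\Async(P',S)\approx S^-$. It also shows that $\Async(P,S)\approx S^-$ if the checker can never send $u$. Otherwise $\Async(P,S)$ has a trace containing $u$, and $S^-$ has none. Both channels carry the same sequence of indices, so the checker can send $u$ if and only if the instance has a solution.
\end{proof}

\begin{proposition}\label{prop:coarse}
With two input channels and one external action, weak trace equivalence, stable failure equivalence and weak simulation equivalence of buffered finite processes are undecidable.
\end{proposition}

\begin{proof}
It is undecidable whether two nondeterministic two-tape automata $A,B$ accept the same relation \cite{Griffiths}. Turn $A$ into a process $P_A$ as follows. Its edges become receptions, and a new start state has $\tau$-steps to its initial states. From a final state it can receive end markers $\$_1$ and $\$_2$, perform an external action $e$, and enter a state $0$ without transitions. Every state other than $0$ also has a $\tau$-step to $0$.

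A weak trace of $\Buf(P_A)$ is a sequence of deposits with at most one $e$. The action $e$ is possible exactly when the preceding deposits extend $(x_1\$_1,x_2\$_2)$ for some accepted pair $(x_1,x_2)$. So $\Buf(P_A)$ and $\Buf(P_B)$ are trace equivalent if and only if $A$ and $B$ accept the same relation.

The other two equivalences imply trace equivalence, and here they follow from it. The stable configurations are those with control state $0$. They all have the same refusals, and one can be reached after every trace. So the traces determine the stable failures. For simulation, the simulating side stays in its start state and copies the deposits. It runs its automaton only when it has to match $e$.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

We have shown that branching bisimilarity is decidable for finite processes that communicate with their environment through unbounded queues, when their own accesses to the queues are hidden. The result relates to earlier work as follows.
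\begin{itemize}
\item The conditions of \cite{BC10,BC14} concern a plant together with a given supervisor. Proposition~\ref{prop:fixed} shows that, with two input queues and scheme M1, no decidable condition can characterise desynchronisability. Corollary~\ref{cor:all} shows that replacing a component, independently of its partner, does have an exact and effective theory. It needs no determinism, diamond property or half-duplex discipline.
\item The choice of branching bisimilarity in \cite{BC10}, in place of the failure equivalence of \cite{FJ}, matters for decidability. By Proposition~\ref{prop:coarse}, several coarser equivalences are undecidable on the same class of buffered processes.
\item The problem solved here includes the equivalence problem of \cite{HK} for deterministic multitape automata. View such an automaton, with end markers, as a process that performs an external action on acceptance. All its silent steps are inert, and bisimilarity of the buffered processes is equality of the accepted relations.
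\end{itemize}

Several questions remain. Our bound is elementary but large, and we have no matching lower bound. We have not settled weak bisimilarity or the divergence-preserving variant of branching bisimilarity; the limit argument of Lemma~\ref{lem:obs} uses the branching condition. Finally, the proof needs unbounded queues, since a bounded queue can block a send and Lemma~\ref{lem:laws} no longer applies. For given capacities the comparison is a finite problem. Our method does not say whether equivalence for all capacities at once is decidable.

\end{document}
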